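# ON NONPARAMETRIC CLASSIFICATION UNDER PAIRWISE MIXING: MINIMAX RATES AND THE LIMITS OF CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be learned from stationary training data that are only known to be 2-α-mixing, that is, mixing in pairs. For every Polish feature space, every symmetric convex class of regression functions and every mixing rate, we find the minimax estimation risk up to absolute constants. When the class contains the constants, we find the minimax excess classification error up to a logarithmic factor. The answer is a modulus of continuity with respect to the best kernel, and it can be far worse than the i.i.d. rate even for pairwise independent data. On Barron's neural network class no rule improves on the rate of the moving window rule, and for Brownian curves a polynomial rate becomes at best logarithmic. When no mixing rate is prescribed, we characterize the noisy problems that admit a consistent rule: they are those solvable from merely ergodic data. In particular, no rule is universally consistent under 2-α-mixing.

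**Mathematics Subject Classification.** 62G08, 62C20, 62H30.

**Keywords and phrases.** Bayes rule, moving window rule, pairwise mixing, pairwise independence, minimax risk, consistency.

## 1. Introduction

Curves recorded on successive days are rarely independent, and their analysis usually rests on a mixing condition. The variance of a kernel estimate involves only two observations at a time, so it is natural to require mixing only for pairs. This is the 2-α-mixing condition (see [6, 12]). Younso [21] proves that the moving window rule is consistent for functional data under this condition, given a polynomial rate and further local assumptions, extending the i.i.d. result of [1]. For strong consistency he assumes β-mixing between the whole past and the whole future. We ask how much the weaker hypothesis is worth when *any* rule may be used.

Let $X$ have law $\mu$ on a Polish metric space $(\mathcal F,\rho)$, and let $Y\in\{0,1\}$ be its label. Put $S=2Y-1$ and $f(x)=\mathbb E(S\mid X=x)$. The law of $Z=(X,S)$ is written $P_{f,\mu}$, or simply $P_f$. A classifier $g:\mathcal F\to\{0,1\}$ has error $L(g)=\mathbb P\{g(X)\ne Y\}$, and its excess over the Bayes error $L^*$ is
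$$L(g)-L^*=\int |f|\,\mathbb 1_{\{g\ne \mathbb 1_{\{f>0\}}\}}\,d\mu. \tag{1.1}$$
This is at most $\|\hat f-f\|_1$ when $g=\mathbb 1_{\{\hat f>0\}}$. A rule $g_n$ is built from training data $Z_1,\dots,Z_n$. With $L_n=L(g_n)$, it is consistent if $\mathbb EL_n\to L^*$, and strongly consistent if $L_n\to L^*$ almost surely. The moving window rule predicts 1 at $x$ when $\sum_iS_i\mathbb 1_{\{X_i\in B_{x,h}\}}>0$, where $B_{x,h}$ is the closed ball of center $x$ and radius $h$.

For i.i.d. data, minimax rates are governed by metric entropy (see [4, 18, 20]). These rates often survive under full mixing conditions (see [8]). If the errors are dependent but independent of the design, the only added cost is that of estimating a mean (see [19]). Under pairwise mixing, [6, 12] give upper bounds for kernel estimates, but we know of no general minimax theory. At the other extreme, no density estimate or classification rule is consistent for all ergodic processes (see [2, 15]), although a known smoothness bound restores consistency (see [17]).

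Our aim is to settle the pairwise case. Section 3 gives the minimax risk for an arbitrary prescribed rate, and Section 4 treats unknown rates. Section 5 shows that three familiar gains of nonlinear methods disappear under pairwise independence. The proofs are in Section 6.

## 2. Mixing conditions and preliminaries

All processes $(Z_t)_{t\in\mathbb Z}$ are strictly stationary. Norms and inner products of functions refer to $\mu$ unless stated otherwise.

**Definition 2.1.** For a process with marginal $P$, let
$$\alpha(t)=\sup_{A,B}|\mathbb P(Z_0\in A,Z_t\in B)-P(A)P(B)|,$$
and let $\beta(t)\ge\alpha(t)$ be the total variation distance between the law of $(Z_0,Z_t)$ and $P\otimes P$. The process is *2-α-mixing* if $\alpha(t)\to0$.

**Definition 2.2.** A process is *finitely dependent* if $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge t}$ are independent for some $t$. It is *β-mixing on blocks* if, for every fixed $r$, the total variation distance between the joint law of $(Z_1,\dots,Z_r)$ and $(Z_{t+1},\dots,Z_{t+r})$ and the product of their laws tends to 0 as $t\to\infty$.

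Finite dependence implies β-mixing on blocks, which implies both ergodicity and 2-α-mixing.

A *rate* is a sequence $1=a_0\ge a_1\ge\dots\ge0$. Its effective sample size is
$$m_n=\frac{n}{a_0+\dots+a_{n-1}}.$$
Let $\mathcal B$ be the convex set of functions
$$b=\frac1n\sum_{t=0}^{n-1}b_t,\qquad 1=b_0\ge b_1\ge\dots\ge0,\qquad \int b_t\,d\mu\le a_t.$$
It contains the constant $1/m_n$. A *feature map* is a square integrable map $\Phi$ from $\mathcal F$ to a separable Hilbert space; it represents the kernel $\langle\Phi(x),\Phi(y)\rangle$. If $q_\Phi$ is the decreasing rearrangement of $\|\Phi\|$ on $(0,1)$, put
$$V(\Phi)=\frac1n\sum_{t=0}^{n-1}\int_0^{a_t}q_\Phi(s)^2\,ds=\sup_{b\in\mathcal B}\int b\,\|\Phi\|^2d\mu. \tag{2.1}$$
The supremum is attained by placing each $b_t$ where $\|\Phi\|$ is largest. Clearly $V(\Phi)\le\sup\|\Phi\|^2/m_n$.

We need the Hilbert space form [14] of Rio's covariance inequality [16].

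**Lemma 2.3.** *Let $U,U'$ be square integrable random vectors in a separable Hilbert space, with strong mixing coefficient $\alpha$. If $q,q'$ are the decreasing rearrangements of their norms, then $|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le18\int_0^\alpha qq'$.*

Hence, if the marginal is $P_f$ and $\alpha(t)\le a_t$ for all $t\ge1$,
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nS_i\Phi(X_i)-\int\Phi f\,d\mu\Big\|^2\le36\,V(\Phi). \tag{2.2}$$

We also use the following minimax theorem (see [11]).

**Lemma 2.4.** *Let $F$ be a real function on a product of two convex sets, affine in each variable. If the first set is compact Hausdorff and $F$ is upper semicontinuous in the first variable, then $\inf_y\max_xF(x,y)=\max_x\inf_yF(x,y)$.*

## 3. Minimax rates in function space under pairwise mixing

**Assumption 3.1.** $K$ is a nonempty convex set of measurable functions $\mathcal F\to[-1,1]$, and $K=-K$.

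This covers bounded parts of the balls of all the usual smoothness spaces. For $1\le p<\infty$, define
$$R_{n,p}=\inf_{\hat f}\sup\mathbb E\|\hat f-f\|_p,\qquad \mathcal E_n=\inf_{g_n}\sup(\mathbb EL_n-L^*).$$
The suprema run over all $f\in K$ and all processes with marginal $P_f$ and $\alpha(t)\le a_t$ for $t\ge1$. The procedures may depend on $\mu$, $K$ and the rate. Define also
$$\omega_p(\Phi)=\sup\Big\{\|f\|_p:\ f\in K,\ \Big\|\int\Phi f\,d\mu\Big\|\le1\Big\},\qquad w_{n,p}=\inf_{V(\Phi)\le1}\omega_p(\Phi).$$

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every $\mathcal F$, $\mu$, rate, $n$ and $p$, and every $K$ satisfying Assumption 3.1,*
$$c\,w_{n,p}\le R_{n,p}\le14\,w_{n,p}.$$
*The lower bound remains true if only finitely dependent processes with $\beta(t)\le a_t$ are allowed.*

**Corollary 3.3.** *If moreover $K$ contains the constant 1, then, with an absolute constant $c>0$,*
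$$\frac{c\,w_{n,1}}{\log(2w_{n,2}/w_{n,1})}\le\mathcal E_n\le14\,w_{n,1}.$$

**Remark 3.4.** The upper bound is attained by a minimum kernel distance estimate, whose tolerance of dependence is known (see [7]). The new assertion is that nothing does better. Moduli of continuity play a similar role for a single linear functional in [10]. If $a_t=0$ for $t\ge1$, the processes in the lower bound are pairwise independent. They then satisfy both dependence hypotheses in Section 3 of [21].

The lower bound rests on the next lemma. It shows that pairwise independent pure noise can, with fixed probability, coincide with an independent sample carrying a signal. If $v$ is a random function with finitely many values, we regard each $v(x)$ as a vector in the space $L^2$ of the underlying probability.

**Lemma 3.5.** *Let $\mu_1,\dots,\mu_M$ be probability measures on $\mathcal F$. Let $v$ be a random function with finitely many values, distributed as $-v$, with $|v|\le1$ and*
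$$\sum_i\int\langle v(x),e\rangle^2\mu_i(dx)\le\|e\|^2\quad\text{for all }e.$$
*Then there are pairwise independent variables with laws $P_{0,\mu_1},\dots,P_{0,\mu_M}$ whose joint law is at least $\frac1{33}\,\mathbb E\bigotimes_iP_{v,\mu_i}$.*

That nearly orthogonal signals escape detection by averages is also the basis of statistical query lower bounds (see [5]). Here the statistician sees the entire sample.

## 4. Consistency in function space without a mixing rate

Fix $\mu$. Let $\mathcal H$ be any set of measurable functions, each satisfying $\|f\|_\infty<1$ and $\mu(f=0)=0$. Thus the labels are noisy and the Bayes classifier is unique. No convexity is assumed.

**Theorem 4.1.** *For processes with marginal in $\{P_f:f\in\mathcal H\}$, the following are equivalent.*

(a) *Some rule is strongly consistent for every process that is ergodic or 2-α-mixing.*

(b) *Some rule is consistent for every 2-α-mixing process.*

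(c) *Some rule is consistent for every process that is β-mixing on blocks.*

(d) *Whenever $f_j,f\in\mathcal H$ and $f_j\to f$ weakly in $L^2(\mu)$, we have $\mu(f_jf<0)\to0$.*

Condition (d) fails for smooth functions on $[0,1]$ with Lebesgue measure, as $f_j(x)=\frac14+\frac12\sin2\pi jx$ shows. For a rule that aims at all distributions, the failure is almost total.

**Corollary 4.2.** *Let $\mu$ be nonatomic and $k\ge3$ an integer. Suppose that a rule is consistent for all finitely dependent processes, whatever their marginal. Then there is a process, β-mixing on blocks, in which $X_1\sim\mu$ is independent of $Y_1$ and*
$$L^*=\frac1k,\qquad\limsup_n\mathbb EL_n\ge1-\frac2k.$$
*In particular, on an uncountable Polish space no rule is consistent for all 2-α-mixing processes.*

**Remark 4.3.** Every prescribed rate $a_t\to0$ does admit a universally consistent rule. Take finite partitions from a refining sequence that generates the Borel sets, advancing so slowly that there are $N_n=o(m_n)$ cells, and use a majority vote in each cell. By (2.2), applied to the vector of cell indicators, the stochastic $L^1$ error is at most $6(N_n/m_n)^{1/2}$. The bias vanishes by martingale convergence.

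## 5. Smoothing factor selection and examples

The rate is arbitrary in this section. For summable rates, including pairwise independence, $m_n\asymp n$.

**Proposition 5.1.** *Let $\mu$ be uniform on $[0,1]$, and let $K$ consist of the functions bounded by 1 with total variation at most 2. Then $R_{n,2}\asymp m_n^{-1/4}$.*

For i.i.d. data the rate is $n^{-1/3}$, while $n^{-1/4}$ is the classical rate of linear estimates (see [9, 20]). Spatial adaptation therefore requires more than pairwise independence.

**Proposition 5.2.** *Let $\mu$ be uniform on the torus $\mathbb R^d/\mathbb Z^d$. Let $K$ consist of the real functions whose Fourier coefficients satisfy $\sum_k(1+|k|)|c_k(f)|\le1$. Then*
$$\mathcal E_n\asymp m_n^{-1/(d+2)},$$
*with constants depending on $d$. The moving window rule with smoothing factor $h=m_n^{-1/(d+2)}$ attains this rate.*

This is the periodic form of Barron's class. With i.i.d. data, neural networks attain $n^{-1/4}$ on it in every dimension, up to logarithms (see [3, 18]). For curves the loss is greater.

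**Proposition 5.3.** *Let $\mu$ be the Wiener measure on $L^2[0,1]$, and let $K$ be the convex hull of the functions*
$$x\mapsto\frac{\cos(\langle y,x\rangle+s)}{1+\|y\|},\qquad y\in L^2[0,1],\ s\in\mathbb R.$$
*For i.i.d. data, some rule has excess error $O(n^{-1/4}\sqrt{\log n})$ uniformly over $K$. For pairwise independent data, and hence for every rate, $\mathcal E_n\ge c(\log 2n)^{-3/2}$.*

Under the polynomial β-mixing condition in Section 4 of [21], a polynomial rate survives. Indeed, for small $\gamma>0$, a set of about $n^\gamma$ equally spaced observations is polynomially close in total variation to an i.i.d. sample. The two mixing hypotheses of [21] are thus separated by the gap between polynomial and logarithmic rates.

## 6. Proofs

**Proof of Lemma 3.5.** We create label correlations that cancel those of the signal, first approximately and then exactly by iteration. The use of sines and successive corrections recalls Krivine's and Blei's proofs of Grothendieck's inequality.

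*Step 1: a set of kernels.* Work on the disjoint union of $M$ copies of $\mathcal F$, with the measure $\sigma$ equal to $\mu_i$ on copy $i$. Let $\mathcal U$ be the set of Hilbert-valued maps $u$ with $\sup\|u\|\le1$ and $\int\langle u,e\rangle^2d\sigma\le\|e\|^2$ for all $e$. By taking adjoints, the last condition is equivalent to $\|\int ug\,d\sigma\|\le\|g\|_{L^2(\sigma)}$ for all $g$.

Let $\mathcal D$ be the set of kernels $D(x,y)=\langle u(x),u'(y)\rangle$ with $u,u'\in\mathcal U$. It has three properties.

1. It is stable under sign change, transposition and countable convex combinations. For the last, use the direct sums $\bigoplus_k\sqrt{p_k}\,u_k$.
2. Multiplication by a kernel $\langle z(x),z'(y)\rangle$ with $\sup\|z\|\sup\|z'\|\le c$ maps $\mathcal D$ into $c\mathcal D$. Indeed, if $\|z\|\le1$, then $\|\int(u\otimes z)g\,d\sigma\|^2\le\sum_k\|z_kg\|^2_{L^2(\sigma)}\le\|g\|^2_{L^2(\sigma)}$.
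3. Each $D\in\mathcal D$ satisfies $|D|\le1$ and $\int D(x,y)^2\sigma(dy)\le1$, and has operator norm at most 1 on $L^2(\sigma)$.

Put $\kappa=1/8$. The power series of the sine gives
$$\sin\kappa D\in(\sinh\kappa)\mathcal D,\qquad\sin\kappa D-\kappa D\in(\sinh\kappa-\kappa)\mathcal D. \tag{6.1}$$

Call a symmetric kernel $R$ *realizable* if there is a tuple $(X_i,S_i)_{i\le M}$ in which each pair $i\ne j$ has density $1+ss'R(x,y)$ with respect to $P_{0,\mu_i}\otimes P_{0,\mu_j}$. Only the values on distinct copies matter. Countable convex combinations of realizable kernels are realizable.

*Step 2: approximate realization.* Let $D\in\mathcal D$ be symmetric, and split $\{1,\dots,M\}$ into sets $A$ and $B$. Draw the $X_i\sim\mu_i$ independently, and draw independent fair signs $S_i$ for $i\in A$. Put
$$\Sigma(x)=\kappa\sum_{i\in A}S_iD(x,X_i),\qquad T(x)=\sin\Sigma(x).$$
For $j\in B$, draw conditionally independent signs $S_j$ with means $T(X_j)$. The joint law is invariant under reversal of all signs. It therefore realizes $G+G^\top+H$, where
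$$G(x,y)=\mathbb 1_B(x)\mathbb 1_A(y)\Psi(x,y)\sin\kappa D(x,y),\qquad H(x,y)=\mathbb 1_B(x)\mathbb 1_B(y)\,\mathbb E[T(x)T(y)].$$
Here, for $y$ in copy $i\in A$,
$$\Psi(x,y)=\prod_{l\in A\setminus\{i\}}\psi_l(x),\qquad\psi_l(x)=\int\cos\kappa D(x,z)\,\mu_l(dz).$$

By property 3, $0\le\psi_l\le1$ and $\sum_l(1-\psi_l)\le\kappa^2/2$. We can write
$$\Psi(x,y)-1=\Big(\prod_{l\in A}\psi_l(x)-1\Big)+\delta_i(x),\qquad0\le\delta_i\le1-\psi_i.$$
Each term is a multiplier as in property 2, with $c=\kappa^2/2$. For the second, pair the vector $(\delta_l(x))_l$ with the $i$th basis vector. Thus (6.1) gives
$$G-\kappa\mathbb 1_B(x)\mathbb 1_A(y)D\in(\sinh\kappa-\kappa+\kappa^2\sinh\kappa)\mathcal D. \tag{6.2}$$

To bound $H$, note first that $\mathbb ET(x)^2\le\kappa^2$. Let $\Sigma_i$ be $\Sigma$ without its $i$th term, and let $J$ be the integral operator with kernel $\sin\kappa D$. Given the $X_i$, the variable $\int Tg\,d\sigma$ is an odd function of the signs. The Poincaré inequality on the discrete cube, with the independence of $X_i$ and $\Sigma_i$, yields
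$$\mathbb E\Big(\int Tg\,d\sigma\Big)^2\le\sum_{i\in A}\mathbb E\|J(g\cos\Sigma_i)\|^2_{L^2(\mu_i)}.$$
Write $\cos\Sigma_i=\cos\Sigma+\epsilon_i$, where $|\epsilon_i(x)|\le\kappa|D(x,X_i)|$. Then $\sum_i\mathbb E\epsilon_i(x)^2\le\kappa^2$. Since $\|J\|\le\sinh\kappa$, Minkowski's inequality bounds the last sum by $(1+\kappa)^2\sinh^2\!\kappa\,\|g\|^2_{L^2(\sigma)}$. Hence
$$H\in(1+\kappa)^2(\sinh^2\kappa)\,\mathcal D. \tag{6.3}$$

*Step 3: exact realization.* Choose $A$ uniformly among all subsets. By (6.2) and (6.3), we realize a kernel equal on distinct copies to $D/16+E$, with $E\in\theta\mathcal D$ symmetric and
$$\theta=2(\sinh\kappa-\kappa+\kappa^2\sinh\kappa)+(1+\kappa)^2\sinh^2\kappa<0.025<\tfrac1{32}.$$
So $D=16R_0+D_1/2$ on distinct copies, with $R_0$ realizable and $D_1\in\mathcal D$ symmetric. Iterating, we find that $D/32=\sum_{k\ge0}2^{-k-1}R_k$ is realizable.

The kernel $C(x,y)=\mathbb E[v(x)v(y)]$ belongs to $\mathcal D$. By symmetry of $v$, it is realized by $\mathbb E\bigotimes_iP_{v,\mu_i}$. Mix this law, with weight $1/33$, with a realization of $-C/32$. The resulting kernel is zero, which means pairwise independence. □

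The next lemma is used to repeat observations as often as a rate permits.

**Lemma 6.1.** *Let $\ell$ be a power of 2 and $1\ge c_1\ge c_2\ge\dots\ge0$. There is a random partition of $\{0,\dots,\ell-1\}$ into at most $12\ell/(1+\sum_{1\le t<\ell}c_t)$ classes, such that distinct $i,i'$ share a class with probability at most $c_{|i-i'|}$.*

*Proof.* Let $\ell=2^q$, $d_j=2^jc_{2^{j+1}}/3$ and $B_j=1+\sum_{i<j}d_i$. Monotonicity gives $d_j\le B_j$. For $U$ uniform on $[0,1)$, the integers $k_j=\lfloor\log_2B_j+U\rfloor$ therefore start at 0 and have increments 0 or 1. Put $I=\{j<q:k_{j+1}>k_j\}$. Then
$$\mathbb P(j\in I)=\log_2\frac{B_{j+1}}{B_j}\le\frac{d_j}{B_j\log2}.$$

Identify integers with their binary expansions in $\mathbb F_2^q$. For each $j\in I$, choose independently a uniform integer in $[2^j,2^{j+1})$. Our classes are the cosets of the span of these vectors.

If the highest digit at which $i$ and $i'$ differ is $j$, then $|i-i'|<2^{j+1}$. They share a class with probability
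$$\mathbb E\big[\mathbb 1_{\{j\in I\}}2^{k_j-j}\big]\le\frac{2d_j}{2^j\log2}\le c_{2^{j+1}}\le c_{|i-i'|}.$$
There are $\ell2^{-k_q}\le2\ell/B_q$ classes, and $B_q\ge1+\frac16\sum_{2\le t<2\ell}c_t\ge\frac16(1+\sum_{1\le t<\ell}c_t)$. □

We shall twice use the following device. Let $(U_s)$ be i.i.d. uniform variables, and let $\tau_\ell(t)$ be the position of their minimum on $\{t,\dots,t+\ell-1\}$. For $\ell\ge n$,
$$\mathbb P\big(\tau_\ell(1)=\dots=\tau_\ell(n)\big)=\frac{\ell-n+1}{\ell+n-1}. \tag{6.4}$$

Call a random element $u$ of $K$ a *witness* if it has finitely many values, is distributed as $-u$, and satisfies, for some $b\in\mathcal B$,
$$\mathbb E\langle u,g\rangle^2\le2\int bg^2d\mu\qquad\text{for all }g\in L^2(\mu). \tag{6.5}$$

**Lemma 6.2.** *Let $u$ be a witness, $v=u/144$ and $f_0\in K$. For any nonnegative loss $W(d,f)$, the minimax risk over $f\in K$ and finitely dependent processes with $\beta(t)\le a_t$ is at least*
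$$\frac1{136}\,\mathbb E\inf_d\Big[W\Big(d,\frac{f_0}2\Big)+W\Big(d,\frac{f_0+v}2\Big)\Big].$$

*Proof.* *Step 1: types.* Take $b$ from (6.5), and put $r=nb=\sum_tb_t$ and $d\nu=d\mu/b$. Replacing $g$ by $g/b$ and taking adjoints gives
$$\int\langle u(x),e\rangle^2\nu(dx)\le2\|e\|^2. \tag{6.6}$$

Cut $\mu$ at the quantiles $1/2,3/4,7/8,\dots$ of $r$, dividing level sets proportionally where needed. This gives probability measures $\mu_j$ with $\mu=\sum_{j\ge0}2^{-j-1}\mu_j$, such that the values of $r$ under $\mu_j$ do not exceed those under $\mu_{j+1}$. Put
$$r_j=\int r\,d\mu_{j+1},\qquad c_t^j=\frac18\int b_t\,d\mu_{j+1},\qquad\lambda_j=\frac{576\,n\,2^{-j}}{r_j},$$
with $c^j_t=0$ for $t\ge n$. Then
$$\sum_j2^{1-j}c_t^j\le a_t,\qquad\lambda_{j+1}\le\frac{\lambda_j}2,\qquad\sum_j\lambda_j\mu_j\le1152\,\nu. \tag{6.7}$$

*Step 2: a random layout.* Let $\ell\in[3n,6n)$ be a power of 2. For each $j$, draw independently a partition $\pi_j$ of $\ell$ positions by Lemma 6.1, using $(c_t^j)$. It has at most $576n/r_j$ classes.

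For $j\ge1$, give each class of $\pi_j$ an independent exponential clock of rate $2^{-j}$. The class is *active* if its clock rings before time $\log2$. All classes of $\pi_0$ are active. Attach each position to the earliest ringing active class of type $j\ge1$ that contains it. If there is none, attach it to its class in $\pi_0$. A position then has type $j$ with probability $2^{-j-1}$.

Let $M_j$ count the active classes of type $j$. Given the partitions, its mean and variance are at most $\lambda_j$. Hence
$$\mathbb P(M_j>9\lambda_j)\le\min\{\lambda_j,\,1/(64\lambda_j)\}.$$
By (6.7), these bounds sum to at most $1/2$. Call the layout *good* if $M_j\le9\lambda_j$ for all $j$. It is good with probability at least $1/2$.

*Step 3: the processes.* For a function $f$, give the classes of type $j$ independent values with law $P_{f,\mu_j}$. Each position takes the value of the class to which it is attached. This defines an *$f$-block*, all of whose coordinates have law $P_f$.

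Consider positions $i,i'$ at distance $t$. Given the partitions, let $I$ be the set of types for which they share a class. At $i'$, replace the shared clocks and values by independent copies. The two coordinates become independent. The value at $i'$ can change only if $0\in I$, or if an original or copied clock with type in $I$ rings before $\log2$. This has probability at most $\sum_{j\in I}2^{1-j}$. By (6.7), the law of the pair is within $a_t$ of $P_f\otimes P_f$ in total variation.

Now modify the 0-block. On a good layout there are finitely many active classes. By (6.6), (6.7) and the identity $2\cdot9\cdot1152=144^2$, Lemma 3.5 applies to these classes and $v$. Give them the pairwise independent values supplied by that lemma. On other layouts keep independent values. This modification changes no law of a pair of positions.

From either kind of block, form a process as follows. Take i.i.d. blocks indexed by $\mathbb Z$, and let $Z_t$ be coordinate $\tau_\ell(t)-t$ of block $\tau_\ell(t)$. Then, independently at each time and with probability $1/2$, redraw the sign with mean $f_0(X_t)$. These processes are stationary and finitely dependent, with $\beta(t)\le a_t$. The modified 0-block gives regression function $f_0/2$. For each value of $v$, the $v$-block gives $(f_0+v)/2$. Both functions lie in $K$.

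*Step 4: comparison.* For the $v$-block process, restrict the law of the sample to the event that it comes from a single block with a good layout. Call this measure $\Gamma_v$. Its mass is at least $1/4$ by (6.4). By Lemma 3.5, the sample law of the modified 0-block process is at least $\mathbb E\Gamma_v/33$. If a procedure $\hat d$ has maximal risk $R$, then
$$33R+R\ge\mathbb E\int\Big[W\Big(\hat d,\frac{f_0}2\Big)+W\Big(\hat d,\frac{f_0+v}2\Big)\Big]d\Gamma_v,$$
and the lemma follows. □

**Proof of Theorem 3.2.** *Upper bound.* Let $V(\Phi)\le1$ and $\bar\Phi=n^{-1}\sum_iS_i\Phi(X_i)$. Choose $\hat f\in K$ minimizing $\|\bar\Phi-\int\Phi\hat f\,d\mu\|$ to within 1. By separability, the choice can be made measurably from a countable subset of $K$.

Put $\xi=\|\bar\Phi-\int\Phi f\,d\mu\|$. The function $(\hat f-f)/2$ belongs to $K$, and its integral against $\Phi$ has norm at most $\xi+1$. Dividing it by $\xi+1$ shows that
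$$\|\hat f-f\|_p\le2(1+\xi)\,\omega_p(\Phi).$$
By (2.2), $\mathbb E\xi\le6$, which proves the upper bound.

*Lower bound.* Let $0<\varepsilon<w_{n,p}$. Let $\mathcal C$ be the convex hull of the operators $f\otimes f$ with $f\in K$ and $\|f\|_p=\varepsilon$. Let $\mathcal A$ be the set of positive operators on $L^2(\mu)$ with trace at most 1. It is weak-* compact in the dual of the compact operators. Writing $M_b$ for multiplication by $b$, consider
$$F(A,(C,b))=\operatorname{tr}(AC)-\operatorname{tr}(AM_b)\qquad\text{on }\mathcal A\times(\mathcal C\times\mathcal B).$$
The first trace is continuous in $A$. The second is a sum of nonnegative continuous functions, so it is lower semicontinuous. Thus Lemma 2.4 applies.

Write a nonzero $A\in\mathcal A$ as $\sum_kg_k\otimes g_k$, and put $\Phi=(g_k)_k$. Since $\omega_p(\Phi/\sqrt{V(\Phi)})>\varepsilon$, some $f\in K$ has $\|f\|_p=\varepsilon$ and $\langle Af,f\rangle\le V(\Phi)$. By (2.1), $\inf_{C,b}F(A,(C,b))\le0$. This also holds for $A=0$. Lemma 2.4 now gives $C$ and $b$ such that, for all $g$,
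$$\langle Cg,g\rangle\le\int bg^2d\mu+\frac1n\|g\|_2^2\le2\int bg^2d\mu.$$
Adding a random sign to the finite mixture that defines $C$ produces a witness $u$ with $\|u\|_p=\varepsilon$.

For any witness, Lemma 6.2 with $f_0=0$ and the triangle inequality give
$$R_{n,p}\ge\frac{\mathbb E\|u\|_p}{136\cdot288}. \tag{6.8}$$
Letting $\varepsilon\uparrow w_{n,p}$ completes the proof. □

**Proof of Corollary 3.3.** The upper bound follows from (1.1). For the lower bound, apply Lemma 6.2 to the excess error, with a constant $f_0=\delta\in(0,1]$. Wherever $v\le-2\delta$, the two regression functions have opposite signs and absolute values at least $\delta/2$. The sum of the two excess errors is therefore at least $(\delta/2)\mu(v\le-2\delta)$. By symmetry, every witness satisfies
$$s\,\mathbb P(|u(X)|\ge s)\le C\,\mathcal E_n\qquad(s>0), \tag{6.9}$$
where $X\sim\mu$ is independent of $u$ and $C$ is absolute.

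Take a witness with $\|u\|_1=\varepsilon=w_{n,1}/2$. If $V(\Phi)\le1$, then (6.5) gives $\mathbb E\|\int\Phi u\,d\mu\|^2\le2$. Also $\|u\|_2\le\omega_2(\Phi)\max(1,\|\int\Phi u\,d\mu\|)$. Hence $\mathbb E\,u(X)^2\le3w_{n,2}^2$.

Integrate the tail of $|u(X)|$, splitting at $\varepsilon/4$ and $12w_{n,2}^2/\varepsilon$. Using (6.9) in the middle range and Chebyshev's inequality in the last, we obtain
$$\varepsilon\le\frac\varepsilon4+C\,\mathcal E_n\log\frac{48w_{n,2}^2}{\varepsilon^2}+\frac\varepsilon4.$$
This proves the lower bound. □

The negative results of Section 4 follow the diagonal strategy of [2, 15]. To retain mixing, we replace their deterministic perturbations by random ones.

**Lemma 6.3.** *Let $P$ be a law of $(X,S)$, and let $e_P(g)$ be the excess error of $g$ under $P$. Let $Q_N=(1+u_N)P$ be random probability measures with finitely many values and $\mathbb EQ_N=P$. Suppose that the $u_N$ are uniformly bounded and that $\mathbb E\langle u_N,u_N'\rangle_{L^2(P)}^2\to0$, where $u'_N$ is an independent copy.*

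*Let $\mathcal G$ be a set of laws with $\mathbb P(Q_N\in\mathcal G)\ge\pi$ for all $N$. Suppose that a rule satisfies $\liminf_n\mathbb Ee_P(g_n)\ge\Delta$ on every finitely dependent process with marginal in $\mathcal G$. Then $\limsup_n\mathbb Ee_P(g_n)\ge\pi\Delta$ on some process with marginal $P$ that is β-mixing on blocks.*

*Proof.* Call a process *regular* if it is finitely dependent, has marginal $P$, and its laws at distinct times have densities with respect to the powers of $P$.

*Step 1: one perturbation.* Fix a regular process $Z$, an integer $r$ and $\varepsilon>0$. By finite dependence, the tuples $(Z_{t_1},\dots,Z_{t_r})$ with $t_1<\dots<t_r$ have only finitely many different densities $\phi$. Choose a finite partition, with cells of positive $P$-measure, such that each $\phi$ is within $\varepsilon/2$ in $L^1(P^{\otimes r})$ of its average $\bar\phi$ over product cells.

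For a value $Q$ of $Q_N$, put $c_Q=\min_AP(A)/Q(A)\le1$. For $z$ in the cell $A$, define the Markov kernel
$$T_Q(z,dy)=c_Q\frac{\mathbb 1_A(y)}{P(A)}Q(dy)+\Big(1-c_Q\frac{Q(A)}{P(A)}\Big)Q(dy).$$
Then $PT_Q=Q$. Passing each $Z_t$ independently through $T_Q$ gives a finitely dependent process $Z^Q$ with marginal $Q$.

Next take i.i.d. copies $Q^{(s)}$ of $Q_N$, and pass $Z_t$ through the kernel associated with $Q^{(\tau_\ell(t))}$. This gives a regular process $Z'$. We claim that for large $N$, uniformly in $\ell$, each $r$-dimensional law of $Z'$ is within $\varepsilon$ of the corresponding law of $Z$.

The operator $\mathbb E(u_N\otimes u_N)$ tends to 0 in Hilbert–Schmidt norm. Thus $Q_N(A)\to P(A)$ and $c_{Q_N}\to1$ in probability. Up to an error tending to 0, we may therefore replace $T_Q$ by $\mathbb 1_A(y)Q(dy)/P(A)$. The new density is then
$$\bar\phi(y)\,\mathbb E\prod_{i\le r}\big(1+u^{(\tau_\ell(t_i))}(y_i)\big).$$
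Given $\tau_\ell$, the expectation factorizes over groups of times sharing the same copy of $u_N$. For a group of size $k$,
$$\Big\|\mathbb E\prod_{i\le k}(1+u_N(y_i))-1\Big\|_{L^2(P^{\otimes k})}^2=\mathbb E\big(1+\langle u_N,u_N'\rangle_{L^2(P)}\big)^k-1\longrightarrow0.$$
Since $\bar\phi$ is bounded and there are finitely many groupings, the claim follows.

*Step 2: iteration.* Start with an i.i.d. process $Z^0$ and $n_0=1$. Given $Z^k$ and $n_k$, choose $N$ by Step 1 with $r=n_k$ and $\varepsilon=2^{-k}$. Choose $n_{k+1}>n_k$ such that $\mathbb Ee_P(g_{n_{k+1}})\ge\Delta-2^{-k}$ on each of the finitely many processes $(Z^k)^Q$ with $Q\in\mathcal G$. By (6.4), choose $\ell$ such that $\tau_\ell$ is constant on $\{1,\dots,n_{k+1}\}$ with probability at least $1-2^{-k}$. The resulting process $Z^{k+1}$ satisfies
$$\mathbb Ee_P(g_{n_{k+1}})\ge\pi(1-2^{-k})(\Delta-2^{-k}).$$

The finite-dimensional laws converge in total variation and define a stationary process with marginal $P$. Its laws at any $n_k$ times are within $2^{1-k}$ of those of $Z^k$, uniformly in the times. Since $0\le e_P\le1$, the asserted lower bound passes to the limit. Since each $Z^k$ is finitely dependent, the same uniform approximation proves β-mixing on blocks. □

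**Proof of Theorem 4.1.** The implications (a)⇒(b)⇒(c) are immediate.

(c)⇒(d). Suppose that (d) fails. Since $f\ne0$ almost everywhere, along a subsequence we have $\int|f|\mathbb 1_{\{f_jf<0\}}d\mu\ge\Delta>0$. Put $P=P_f$. Then
$$P_{f_j}=(1+z_j)P,\qquad z_j(x,s)=\frac{s(f_j-f)(x)}{1+sf(x)}.$$
We have $0\le1+z_j\le1/\pi$ with $\pi=(1-\|f\|_\infty)/2$, and $z_j\to0$ weakly in $L^2(P)$. Pass to a further subsequence with $|\langle z_i,z_j\rangle_{L^2(P)}|\le2^{-j}$ for $i<j$.

Let $J$ be uniform on $\{1,\dots,N\}$. Set $u_N=z_J$ with probability $\pi$, and $u_N=-\pi z_J/(1-\pi)$ otherwise. These variables satisfy the assumptions of Lemma 6.3, with $\mathcal G=\{P_{f_j}\}$.

Take a rule as in (c). On a finitely dependent process with marginal $P_{f_j}$, consistency and (1.1) force $\mathbb E\mu(g_n\ne\mathbb 1_{\{f_j>0\}})\to0$. Hence $\liminf_n\mathbb Ee_P(g_n)\ge\Delta$, and Lemma 6.3 contradicts (c).

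(d)⇒(a). Choose functions $|\phi_k|\le1$ with dense span in $L^2(\mu)$. The metric $\sum_k2^{-k}|\langle f-f',\phi_k\rangle|$ induces the weak topology on $\mathcal H$. From a countable dense subset of $\mathcal H$, choose $\hat f_n$ minimizing, to within $1/n$,
$$\sum_k2^{-k}\Big|\langle\hat f_n,\phi_k\rangle-\frac1n\sum_iS_i\phi_k(X_i)\Big|.$$
The sample averages converge almost surely by Birkhoff's theorem. Their limits are $\langle f,\phi_k\rangle$ under ergodicity, and also under 2-α-mixing, because their variances then vanish. So $\hat f_n\to f$ weakly, almost surely. By (d) and (1.1), the rule $\mathbb 1_{\{\hat f_n>0\}}$ is strongly consistent. □

**Proof of Corollary 4.2.** Under $P$, let $X\sim\mu$ be independent of $Y$, with $P(Y=0)=1/k$. Since $\mu$ is nonatomic, there are functions $d_1,d_2,\dots$ that are independent and uniform on $\{1,\dots,k\}$ under $\mu$. Let $Q_{j,i}$ have $P$-density 1 on $\{Y=0\}$ and $k\mathbb 1_{\{d_j(x)=i\}}$ on $\{Y=1\}$.

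Choose $Q_N$ uniformly among the $Q_{j,i}$ with $j\le N$ and $i\le k$. Its mean is $P$, and perturbations with different $j$ are orthogonal. Under $Q_{j,i}$, the law of $X$ is equivalent to $\mu$ and the unique Bayes classifier is $\mathbb 1_{\{d_j=i\}}$. Under $P$, this classifier has error at least $(1-1/k)^2$. Apply Lemma 6.3 with $\pi=1$ and $\Delta=(1-1/k)^2-1/k$. The last assertion follows by taking $k=4$, since every uncountable Polish space carries a nonatomic law. □

In the remaining proofs, write $m=m_n$. All witnesses use $b=1/m$.

**Proof of Proposition 5.1.** Divide $[0,1]$ into $N=\lceil\sqrt m\rceil$ equal intervals $I_j$. Let $u=\pm\mathbb 1_{I_J}$, with uniform index and sign. Then $\mathbb E\langle u,g\rangle^2\le\|g\|_2^2/N^2$, so (6.8) gives $R_{n,2}\ge cN^{-1/2}$.

For the upper bound take $\Phi=\sqrt m\,(\mathbb 1_{I_j})_j$, so that $V(\Phi)=1$. Let $\Pi$ be the projection onto the corresponding step functions. Then $\|\int\Phi f\,d\mu\|^2=m\|\Pi f\|_2^2/N$, and $\|f-\Pi f\|_2^2\le4/N$ on $K$. Hence $\omega_2(\Phi)^2\le N/m+4/N$. □

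**Proof of Proposition 5.2.** Let $N=\lceil m^{1/(d+2)}\rceil$ and
$$u(x)=\pm\frac{\cos(2\pi k\cdot x)}{1+\sqrt d\,N},$$
with a fair sign and $k$ uniform on $\{1,\dots,N\}^d$. By orthogonality, $\mathbb E\langle u,g\rangle^2\le N^{-d-2}\|g\|_2^2$. So $u$ is a witness, and (6.9) gives $\mathcal E_n\ge c_d/N$.

For the upper bound take $\Phi(z)=\mathbb 1_{B_{z,h}}/\mu(B_{0,h})\in L^2(\mu)$ and $f_n=n^{-1}\sum_iS_i\Phi(X_i)$. The moving window rule is $\mathbb 1_{\{f_n>0\}}$. Functions in $K$ are $2\pi$-Lipschitz, so (2.2) gives
$$\mathbb E\|f_n-f\|_1\le2\pi h+6\big(m\,\mu(B_{0,h})\big)^{-1/2}\le C_d\,m^{-1/(d+2)}.\qquad\square$$

**Proof of Proposition 5.3.** Write the Karhunen–Loève expansion as $X=\sum_j\xi_je_j/(\pi(j-\frac12))$, with $\xi_j$ i.i.d. standard normal. For $\theta$ uniform on $\{-1,1\}^k$, the function
$$u=\frac{\sin(\theta_1\xi_1+\dots+\theta_k\xi_k)}{1+\pi k^{3/2}}$$
belongs to $K$ and has a symmetric law. The inner product of two such sines is $\frac12(e^{-|\theta-\theta'|^2/2}-e^{-|\theta+\theta'|^2/2})$. Therefore
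$$\|\mathbb E(u\otimes u)\|_{\mathrm{HS}}^2\le\Big(\frac{1+e^{-4}}2\Big)^k\le e^{-k/2}.$$
With $k=1+\lceil4\log m\rceil$, it follows that $u$ is a witness. The sine has mean square $(1-e^{-2k})/2$, so its absolute value is at least $1/2$ with probability at least $1/6$. By (6.9), $\mathcal E_n\ge ck^{-3/2}$. Since $m\le n$, the lower bound follows.

For i.i.d. data, minimize $\|\hat f\|_2^2-2n^{-1}\sum_iS_i\hat f(X_i)$ over $K$ to within $1/n$. Then $\|\hat f-f\|_2^2\le4\Delta_n+1/n$, where
$$\Delta_n=\sup_{\phi\in K}\Big|\frac1n\sum_iS_i\phi(X_i)-\langle f,\phi\rangle\Big|.$$
It suffices to take this supremum over the generators of $K$. Expand the cosine to separate the phase $s$. On each range $2^j\le1+\|y\|<2^{j+1}$, symmetrization and the contraction principle (see [13]) bound the expected supremum by
$$C2^{-j}n^{-1/2}\big(1+2^{j+1}(\mathbb E\|X\|^2)^{1/2}\big)\le C'n^{-1/2}.$$
Generators with $1+\|y\|>\sqrt n$ contribute at most $2n^{-1/2}$. Thus $\mathbb E\Delta_n=O(n^{-1/2}\log n)$, and (1.1) completes the proof. □

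## 7. Conclusion

With a prescribed rate of pairwise mixing, the covariance inequality and the best kernel determine the minimax risk of every symmetric convex class. Kernel methods are then optimal in problems where independent data would allow much faster rates. Without a prescribed rate, pairwise mixing permits consistency in the same noisy problems as ergodicity does, and universal consistency is impossible. We have not determined whether the logarithm in Corollary 3.3 can be removed, nor the minimax risk of classes that are not symmetric and convex.
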